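# Neural manifolds of nearly full dimension in rank-three firing-rate networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gort Vicente proved that a Wilson–Cowan network with constant input and connectivity of rank $n$ has an invariant, globally attracting neural manifold homeomorphic to $\mathbb R^n$. We determine how large the Hausdorff dimension of this manifold can be, for $N$ logistic neurons with equal time constants and unrestricted weights. For $n\le2$ it is always $n$. For $n\ge3$ its supremum is $N$: for every $N\ge4$ there are rank-three networks whose global attractor has dimension arbitrarily close to $N$, and this survives small changes of all weights and thresholds. In particular, the topological conjugacy from the voltage formalism to the rate formalism has no Hölder exponent depending on the rank alone.

A similar effect occurs along typical trajectories. Using Tucker's theorem on the Lorenz attractor, we construct for every $N\ge6$ a rank-three network in which almost every trajectory from an open set has a limit set of dimension greater than $N-3$.

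**Keywords:** neural manifolds, low-rank networks, Hausdorff dimension, blenders, mathematical neuroscience

## 1. Introduction

Low-rank connectivity is a standard explanation for low-dimensional neural activity. In models written for voltages, the state converges to an affine space whose dimension is the rank (Mastrogiuseppe & Ostojic, 2018). Gort Vicente (2023), cited below as GV, extended the explanation to models written for rates. There the affine space is replaced by a curved neural manifold, obtained as a uniform limit of graphs, and the dynamics on the two manifolds are topologically conjugate.

These statements are topological. Estimators that count neighbours or covering balls measure a metric dimension, which a homeomorphism need not preserve. This raises the question of whether GV's theorem can be improved so that the rank also bounds the metric dimension of the manifold.

Some ways of separating rank from dimension are known. High-dimensional inputs can produce high-dimensional responses in low-rank networks (Wan & Rosenbaum, 2025), and a nonlinear embedding of a few latent variables can have many principal components (Dinc et al., 2025). Neither mechanism raises the intrinsic dimension of an autonomous network. Attractor dimensions proportional to the network size have been computed numerically for full-rank random connectivity (Engelken et al., 2023).

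The closest work concerns driven systems. Filtering a chaotic signal can raise its dimension (Badii et al., 1988), an effect also studied in reservoir computing (Hart, 2024; see Fadera, 2025, for dimension bounds). Kaplan et al. (1984) and Díaz et al. (2019) computed the box dimension of invariant graphs over hyperbolic surface maps. Their fibres are one-dimensional, so at most one dimension is gained. In all these settings the drive is prescribed from outside. In a low-rank network the same neurons must both generate and filter it, and the filtered functions are tied to the vector field.

Here we find the largest possible Hausdorff dimension for every size and every rank. It equals the rank up to rank two, and from rank three on it comes arbitrarily close to the number of neurons. To our knowledge, the dimension of these manifolds had not been bounded below beyond the rank. We then derive the consequences for the equivalence of the two formalisms, and give a version for typical trajectories.

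## 2. Results

We consider the u-model and the v-model,

$$u'=-u+\sigma(Wu-\theta),\tag{1.1}$$

$$v'=-v+W\sigma(v-\theta).\tag{1.2}$$

Here $u,v,\theta\in\mathbb R^N$, and $\sigma(y)=1/(1+e^{-y})$ acts on each coordinate. Constant inputs are absorbed into the thresholds $\theta$.

We write $n=\operatorname{rank}W$, and $\mathcal M$ for the neural manifold of (1.1) given by GV's theorem 1.1. The *global attractor* $\mathcal A$ is the set of states whose backward trajectory is bounded. It is a compact subset of $\mathcal M$. Hausdorff dimension is denoted by $\dim_H$.

### 2.1 The largest dimension compatible with a given rank

**Theorem 1.1:** For every $N\ge4$ and $\delta>0$ there is a u-model with $N$ neurons and $\operatorname{rank}W=3$ such that
$$\dim_H\mathcal M\ \ge\ \dim_H\mathcal A\ >\ N-\delta .$$
The same inequalities hold for every u-model, of any rank, whose weights and thresholds are close enough to those of this one.

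The proof has two parts. First, four neurons are shown to generate a horseshoe whose Cantor set, in one direction, has dimension close to one. Second, by choosing the itinerary of a backward trajectory, we steer the remaining $N-3$ coordinates of the network. Steering uses only a small fraction of the symbols, so it costs little of the dimension of the Cantor set. This part builds on the blenders of Bonatti & Díaz (1996), their effect on dimension (Bonatti et al., 1995), and their versions with several central directions (Nassiri & Pujals, 2012).

Rank three cannot be lowered.

**Theorem 1.2:** Every u-model of rank $n\in\{1,2\}$ satisfies $\dim_H\mathcal M=n$.

The proof applies Yomdin's theory to the latent flow, which has zero entropy in these ranks. Together, the theorems solve the extremal problem.

**Proposition 1.1:** Let $1\le n\le N$. Over all u-models with $N$ neurons and rank $n$,
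$$\sup\dim_H\mathcal M=\begin{cases}n,& n\le2,\\ N,& n\ge3.\end{cases}$$
For $3\le n<N$ the supremum is not attained.

### 2.2 Limits to the equivalence of the two formalisms

The linear map $v=Wu$ sends solutions of (1.1) to solutions of (1.2) (Miller & Fumarola, 2012). GV's proposition 1.1 supplies a continuous conjugacy in the opposite direction between the neural manifolds. No Hölder exponent can be added to that statement in terms of the rank alone.

**Proposition 2.1:** Let $N\ge4$ and $3/N<\gamma\le1$. There is a rank-three u-model with $N$ neurons such that no locally $\gamma$-Hölder map sends $\mathbb R^3$ onto $\mathcal M$. In particular, no conjugacy from the neural manifold of the corresponding v-model to $\mathcal M$ is locally $\gamma$-Hölder.

Thus one connectivity matrix can give a global attractor of dimension at most three in voltages and of dimension almost $N$ in rates.

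### 2.3 What a typical trajectory explores

The set constructed for theorem 1.1 consists of trajectories issuing from a saddle-type invariant set. A randomly started trajectory need not return to it. With a loss of at most three dimensions, the phenomenon also occurs for typical trajectories.

**Theorem 3.1:** For every $N\ge6$ there are a rank-three u-model with $N$ neurons, a nonempty open set of initial conditions, and a compact set $\widehat\Lambda\subset\mathcal M$ such that:

1. Lebesgue-almost every trajectory from that open set has $\omega$-limit set $\widehat\Lambda$;
2. $\dim_H\widehat\Lambda>N-3$;
3. the projection of $\widehat\Lambda$ onto the last $N-5$ neurons contains an open ball.

The latent dynamics of this network is an accelerated, slightly perturbed Lorenz system, and the proof uses the computer-assisted theorem of Tucker (2002). By the third property, an unlimited recording of those $N-5$ neurons is dense in a solid region of their activity space.

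## 3. Discussion

From rank three on, low rank constrains the topology of the neural manifold and leaves its Hausdorff dimension essentially unconstrained. Each rate is an exponentially weighted average over the past of the latent state. When nearby latent states have very different pasts, different neurons can record different parts of that history. The manifold is then a vector-valued analogue of the graph of a Weierstrass function.

The examples use large weights and latent dynamics much faster than the membrane time constant. Fast chaos is necessary: lemma 5.3.1, applied to the latent field cut off outside a large ball, gives $\dim_H\mathcal A\le n+h$, where $h$ is the topological entropy per time constant. The high-dimensional structure may also lie at scales that noise would conceal. The results therefore do not say that cortical manifolds are fractal. They show that deducing a low measured dimension from low rank requires a further hypothesis, such as a bound on entropy.

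Two questions remain open here. We do not know whether $N-3$ can be replaced by $N-\delta$ in theorem 3.1. We have also not estimated the dimension of the statistical distribution of a typical trajectory, which may be smaller than that of its limit set.

## 5. Methods

A *neuron* on $\mathbb R^n$ means a function $x\mapsto\sigma(\beta\cdot x-\vartheta)$. Factor $W=BA$ with $A\in\mathbb R^{n\times N}$ and $B\in\mathbb R^{N\times n}$, and put $F(x)=\sigma(Bx-\theta)$. The latent variable $x=Au$ obeys
$$x'=-x+AF(x).\tag{5.1}$$
Let $\varphi_t$ be this flow, and let the rows of $M$ be a basis of $\ker A$. The limit taken in GV's proof of theorem 1.1 is
$$\mathcal M=\{u:\ Mu=Mf(Au)\},\qquad f(x)=\int_0^\infty e^{-s}F(\varphi_{-s}x)\,ds.\tag{5.2}$$
Variation of constants gives $u=f(Au)$ for $u\in\mathcal A$. Hence $\mathcal A\subset\mathcal M$, and $A$ is injective on $\mathcal A$.

### 5.1. Horseshoes and the steering of rates

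We describe horseshoes in the cross form of Shilnikov (1967). Let $J=[-1,1]$.

**Definition 5.1.1:** Let $m\ge2$ and $\lambda>0$. An $(m,\lambda)$*-horseshoe* of a smooth vector field $Y$ on $\mathbb R^3$ consists of a smooth embedding $\Sigma$ of a neighbourhood of $J^2$, transverse to $Y$, and $C^1$ functions $a_j,b_j:J^2\to(-1,1)$ and $\tau_j:J^2\to(0,\infty)$, for $1\le j\le m$, such that:

- the orbit of $\Sigma(a_j(p,q),q)$ reaches $\Sigma(p,b_j(p,q))$ at time $\tau_j(p,q)$;
- all first partial derivatives of $a_j$ and $b_j$ have modulus less than $1/8$;
- $|\partial_pa_j|>\lambda$, and the ranges of the $a_j$ are pairwise disjoint.

The first component of the $j$-th Poincaré map has derivative $1/\partial_pa_j\ne0$ in its first variable. By the implicit function theorem, a horseshoe persists under $C^1$-small changes of these Poincaré maps, with the same $m$ and $\lambda$.

A *chain* with itinerary $w=j_0\dots j_{l-1}$ is a sequence $(\xi_i,\eta_i)\in J^2$, $0\le i\le l$, satisfying
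$$\xi_i=a_{j_i}(\xi_{i+1},\eta_i),\qquad \eta_{i+1}=b_{j_i}(\xi_{i+1},\eta_i).\tag{5.3}$$
It represents an orbit segment, and integrals along it are taken with respect to time. The right sides of (5.3) contract by $1/4$ in the maximum norm. So there is exactly one chain with given $w,\eta_0,\xi_l$, and exactly one *closed* chain, with equal endpoints, for each nonempty $w$.

We call functions *independent* if no nontrivial linear combination of them has zero integral along every closed chain. Independence is witnessed by finitely many closed chains, so it persists under small perturbations.

**Lemma 5.1.1:** Fix a horseshoe.

(a) For each $C^1$ function there is a constant $D$ such that its integrals along any two chains with the same itinerary differ by at most $D$.

(b) Any finite independent family of continuous functions can be enlarged by one neuron so that it remains independent.

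*Proof:* (a) Let $d_i$ be the distance, in the maximum norm, between the pairs $(\xi_{i+1},\eta_i)$ of the two chains. Then $d_i\le2$, and $d_i\le\frac14\max(d_{i-1},d_{i+1})$ for $0<i<l-1$. Hence $d_i\le2\cdot4^{-\min(i,l-1-i)}$, and $\sum d_i<6$. The integral over step $i$ is a Lipschitz function of $(\xi_{i+1},\eta_i)$, which gives the claim.

(b) The point $(\xi_0,\eta_0)$ determines $j_0$ and $(\xi_1,\eta_1)$. Different periodic itineraries therefore give different points. A closed orbit meets $\Sigma(J^2)$ in finitely many points, so the closed chains trace infinitely many closed orbits.

Choose $r$ of these orbits, enough to witness the given independence, with $r$ larger than the size of the family. Integration along them maps the continuous functions onto $\mathbb R^r$. The span of the neurons is uniformly dense on compact sets (Cybenko, 1989), so the images of the neurons span $\mathbb R^r$. One of these images lies outside the span of the images of the given family. ■

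We also use a standard slicing inequality (Mattila, 1995, theorem 7.7).

**Theorem 5.1.1:** Suppose the slices of $E\subset\mathbb R^r\times\mathbb R$ over all points of a nonempty open subset of $\mathbb R^r$ have Hausdorff dimension at least $d>0$. Then $\dim_HE\ge r+d$.

**Lemma 5.1.2 (steering):** Let $Y$ have an $(m,\lambda)$-horseshoe whose orbit segments lie in a bounded open set $\mathcal O$. Let $g:\mathbb R^3\to[0,1]^k$ be smooth, with $1,g_1,\dots,g_k$ independent, and let
$$0<d<\frac{\log m}{\log(2/\lambda)}.$$
There are $z_0\in[0,1]^k$ and an open ball $\mathcal B\subset\mathbb R^k$ such that the following holds for every vector field $Z$ sufficiently $C^1$-close on $\mathcal O\times\mathcal B$ to
$$Z_0(x,\zeta)=\big(Y(x),\ z_0-g(x)\big).$$
The set of points whose forward $Z$-orbit stays in $\mathcal O\times\mathcal B$ has Hausdorff dimension at least $k+2+d$, and its projection onto $\zeta$ contains the unit ball.

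*Proof:* For a nonempty word $w$, let $V(w)\in\mathbb R^{1+k}$ be the integral of $(1,g)$ along its closed chain, and put $V(\emptyset)=0$. Let $D$ be the constant of lemma 5.1.1(a) for $(1,g)$. Let $c_j(p,q)$ be the integral of $z_0-g$ along branch $j$. Fix $L\ge1$ so that the partial derivatives of all the $c_j$ have norm less than $L/8$, for every $z_0\in[0,1]^k$.

*Step 1: steering words.* By independence there are words $w_0,\dots,w_k$ whose vectors $V(w_i)$ form a basis. Repeating a word $r$ times multiplies its vector by $r$. For large $r$, the family $\mathcal S=\{\emptyset,w_0^r,\dots,w_k^r\}$ therefore has the property that the convex hull of $V(\mathcal S)$ contains a closed ball of radius $2D+L+2$. Call its centre $V_*$, and let $l_0$ be the greatest length of a word in $\mathcal S$.

*Step 2: free words.* The $m^l$ words of length $l$ have vectors in a ball of radius $O(l)$. By the pigeonhole principle there is a set $\mathcal W$ of $Q\ge \mathrm{const}\cdot m^l l^{-k-1}$ such words whose vectors all lie within distance $1$ of one of them, $V_1$. Fix $l$ so large that
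$$\frac{\log Q}{(l+l_0)\log(2/\lambda)}\ge d.\tag{5.4}$$

Write $V_1+V_*=(T_0,G_0)$ and set $z_0=G_0/T_0$. This point lies in $[0,1]^k$, because $V_1+V_*$ is a nonnegative combination of integrals of $(1,g)$. The linear map $\Pi(T,G)=Tz_0-G$ annihilates $V_1+V_*$. Along any chain with itinerary $ws$, where $w\in\mathcal W$ and $s\in\mathcal S$, the increment of $\zeta$ under $Z_0$ is thus
$$\Pi\big(V(s)-V_*+\mathrm{err}\big),\qquad|\mathrm{err}|\le2D+1.$$
Every unit vector $e\in\mathbb R^k$ has $|\Pi^Te|\ge1$. By step 1, some $s=s(e)\in\mathcal S$ satisfies
$$\langle\Pi^Te,V(s)-V_*\rangle\le-(2D+L+2)|\Pi^Te|.$$
For this $s$ and every $w\in\mathcal W$,
$$\langle e,\text{increment}\rangle\le-L-1.\tag{5.5}$$

Let $H$ be $L$ plus the largest norm of an increment along a chain of length at most $l+l_0$, and let $R=H^2+2$. Take $\mathcal B$ large enough to contain the $\zeta$-values of all single-branch $Z_0$-segments starting with $|\zeta|\le R+H+2$.

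*Step 3: transport of curves.* For $Z$ near $Z_0$, the implicit function theorem gives functions $\tilde a_j,\tilde b_j,\tilde c_j$ of $(p,q,\zeta)\in J^2\times\{|\zeta|\le R+H+1\}$ such that the $Z$-orbit of $(\Sigma(\tilde a_j,q),\zeta)$ reaches $(\Sigma(p,\tilde b_j),\zeta+\tilde c_j)$ without leaving $\mathcal O\times\mathcal B$. They are $C^1$-close to $a_j,b_j,c_j$, which do not depend on $\zeta$. The ranges of the $\tilde a_j$ are separated by some $\rho>0$.

A *curve* will be the graph of a map $\Gamma(\xi)=(\eta(\xi),\zeta(\xi))$ from $J$ to $J\times\mathbb R^k$, with $\operatorname{Lip}\eta\le1$ and $\operatorname{Lip}\zeta\le L$. For a curve in the above domain, the functions $\tilde a_j,\tilde b_j,\tilde c_j/L$, evaluated at $(p,\Gamma(\xi))$, are $1/7$-Lipschitz in each of $p$ and $\xi$. The equation $\xi=\tilde a_j(p,\Gamma(\xi))$ therefore has a unique solution $\xi=\chi(p)$. Its increments satisfy
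$$\lambda|\Delta p|-\tfrac17|\Delta\chi|\le|\Delta\chi|\le\tfrac17(|\Delta p|+|\Delta\chi|),$$
and hence
$$\tfrac\lambda2|\Delta p|\le|\Delta\chi|\le\tfrac16|\Delta p|.\tag{5.6}$$
Branch $j$ carries the part of the curve over $\chi(J)$ onto a graph over all of $J$. Its Lipschitz constants are at most $1/6$ and $L/6+L/6$, so it is again a curve.

*Step 4: good curves.* Call a curve *good* if $|\zeta(0)|\le R$. Given a good curve, choose a unit vector $e$ with $\zeta(0)=|\zeta(0)|e$. We claim that transport along $w\,s(e)$ gives a good curve for every $w\in\mathcal W$.

Suppose first that $Z=Z_0$. The new value at $0$ is $\zeta(0)+\Delta$, where $\Delta$ is the sum of an increment along a chain and a displacement of norm at most $L$ along the old curve. Thus $|\Delta|\le H$, and $\langle e,\Delta\rangle\le-1$ by (5.5). Consequently
$$|\zeta(0)+\Delta|^2\le|\zeta(0)|^2-2|\zeta(0)|+H^2\le R^2-2R+H^2<(R-\tfrac12)^2.$$
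All intermediate curves satisfy $|\zeta|\le R+H$.

For $Z$ near $Z_0$, orbit segments satisfy (5.3) up to a uniformly small error. By contraction they are uniformly close to true chains. At most $l+l_0$ steps are involved, so their increments differ from those of true chains by less than $1/2$. The intermediate curves therefore stay in the domain of step 3, and the last one is good.

*Step 5: dimension.* Start from a constant curve $(\eta,\zeta)$ with $\eta\in J$ and $|\zeta|\le1$. Given a sequence of words in $\mathcal W$, apply them in order, inserting after each the steering word of step 4. By (5.6), this defines nested intervals shrinking to a point $\xi$. The forward orbit of $(\Sigma(\xi,\eta),\zeta)$ stays in $\mathcal O\times\mathcal B$.

If two sequences differ among their first $i$ words, their itineraries first differ within $i(l+l_0)$ symbols. By (5.6), their points are at least $\rho(\lambda/2)^{i(l+l_0)}$ apart. Give $\mathcal W^{\mathbb N}$ the uniform product measure and push it forward to $J$. Any set of diameter smaller than this separation has mass at most $Q^{-i}$. The mass distribution principle and (5.4) show that the points $\xi$ form a set of dimension at least $d$.

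Finally, flow these points for a short positive time $t$. In the flow-box coordinates $(t,\eta,\zeta;\xi)$, we have slices of dimension at least $d$ over an open subset of $\mathbb R^{k+2}$. Theorem 5.1.1 finishes the proof. ■

The next lemma realizes a small perturbation of $Z_0$ as a network run backwards in time. It uses the strong-coupling scaling of balanced networks (van Vreeswijk & Sompolinsky, 1996).

**Lemma 5.1.3:** Let $F(x)=\sigma(Bx-\theta_0)$ be $N$ neurons on $\mathbb R^3$ with $\operatorname{rank}B=3$, and let $g$ be the last $k$ of them. Let $Y=c-AF$, where $c\in\mathbb R^3$ and the first $N-k$ columns of $A$ have rank three. For any $z_0\in\mathbb R^k$ and $\varepsilon>0$, there are a rank-three u-model and a surjective affine map $u\mapsto(x,\zeta)\in\mathbb R^{3+k}$ under which, in the time $s=-t/\varepsilon$,
$$\frac{dx}{ds}=Y(x)+\varepsilon x,\qquad\frac{d\zeta}{ds}=z_0-g(x)+\varepsilon\zeta.\tag{5.7}$$
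Here $x$ is an affine rescaling of the latent variable, and the last $k$ rates equal $z_0+\varepsilon\zeta$.

*Proof:* Choose $u_0$ with last $k$ coordinates $z_0$ and with $Au_0=c$. Put $W=BA/\varepsilon$ and $\theta=\theta_0+Wu_0$. The variable $U=(u-u_0)/\varepsilon$ satisfies
$$dU/ds=u_0-F(AU)+\varepsilon U.$$
Take $x=AU$, and let $\zeta$ be the last $k$ coordinates of $U$. ■

### 5.2. Proof of theorem 1.1

We need a horseshoe with $\log m/\log(2/\lambda)$ close to one, produced by four neurons. Three of them will work in their linear range and the fourth as a switch. The model is a smooth relative of the hysteretic spiral oscillators studied by Saito & Nakagawa (1995).

**Lemma 5.2.1:** For every $d<1$ there are neurons $F_1,\dots,F_4$ on $\mathbb R^3$ and a field $Y=c-A_0(F_1,\dots,F_4)^T$ such that:

- $Y$ has an $(m,\lambda)$-horseshoe with $\log m/\log(2/\lambda)>d$;
- $1$ and $F_4$ are independent;
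- the first three columns of $A_0$ form a basis, as do the weight vectors of $F_1,F_2,F_3$.

*Proof:* Write $x=(w,y)\in\mathbb C\times\mathbb R$, and put $S(x)=y-\operatorname{Re}w$ and $w_*=-\frac12-\frac i4$. Consider first the discontinuous system
$$w'=(\alpha+i)(w-sw_*),\qquad y'=-K(y-s/2),\qquad s=\operatorname{sign}S.\tag{5.8}$$
We will choose $\alpha>0$ small, and then $K$ large.

In the half-space of sign $s$, use the coordinates $P=sw-w_*$ and $E=\frac12-sy$. They satisfy
$$P'=(\alpha+i)P,\qquad E'=-KE,\qquad sS=1-E-\operatorname{Re}P.$$
For each half-space define an exit square in the plane $S=0$ by
$$P=1-qK^{-2}-i\sqrt\alpha\,t,\qquad E=qK^{-2},\qquad(t,q)\in[1,2]\times J.$$
In the coordinates of the opposite half-space, the same point is
$$P=qK^{-2}+i(\tfrac12+\sqrt\alpha\,t),\qquad E=1-qK^{-2}.$$
A passage of duration $\tau$, from $(t,q)$ on one square to $(\bar t,\bar q)$ on the other, is therefore described by
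$$\big(qK^{-2}+i(\tfrac12+\sqrt\alpha\,t)\big)e^{(\alpha+i)\tau}=1-\bar qK^{-2}-i\sqrt\alpha\,\bar t,\qquad \bar q=(K^2-q)e^{-K\tau}.\tag{5.9}$$

*Step 1: the limit $K=\infty$.* In this limit $\bar q=0$. Comparing arguments and moduli in (5.9) gives, for an integer $j$,
$$\tau=2\pi j-\tfrac\pi2-\arctan(\sqrt\alpha\,\bar t),\qquad\log(\tfrac12+\sqrt\alpha\,t)=\ell(\bar t)-2\pi\alpha j,$$
where
$$\ell(\bar t)=\tfrac12\log(1+\alpha\bar t^2)+\alpha\big(\tfrac\pi2+\arctan(\sqrt\alpha\,\bar t)\big).$$
For small $\alpha$ and $\bar t\in[1,2]$,
$$\ell'(\bar t)=\frac{\alpha\bar t+\alpha^{3/2}}{1+\alpha\bar t^2}\in(\alpha/2,\,3\alpha).$$
The function $\log(\frac12+\sqrt\alpha\,t)$ has derivative in $(\sqrt\alpha,2\sqrt\alpha)$ on $[1,2]$, and its range has length $(2+o(1))\sqrt\alpha$. The ranges of $\ell-2\pi\alpha j$ have length less than $3\alpha$ and are translates of one another by multiples of $2\pi\alpha$.

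Hence at least $1/(4\sqrt\alpha)$ values of $j$ give solutions $t=T_j(\bar t)$ with
$$T_j:[1,2]\to(1,2),\qquad\sqrt\alpha/4<T_j'<3\sqrt\alpha,$$
and with pairwise disjoint ranges. For these $j$ we have $\alpha\tau=\log2+o(1)$, so $\tau>1$.

*Step 2: finite $K$.* Fix $\alpha$. As $K\to\infty$, equations (5.9) converge in $C^1$ near these solutions. The limiting Jacobian in $(t,\tau,\bar q)$ is invertible, since varying $t$ moves the left side of the first equation radially and varying $\tau$ also rotates it. So for large $K$ the equations determine $(t,\tau,\bar q)$ as functions of $(\bar t,q)$, $C^1$-close to their limits.

We check that no switching occurs during a passage. For elapsed time $0<r\le1$ we have $|P'|\le3/4$, so
$$sS=E(0)(1-e^{-Kr})-\operatorname{Re}\big(P(r)-P(0)\big)\ge\big(E(0)(1-e^{-K})-\tfrac34\big)r>0.$$
On $[1,\tau]$ the function $sS$ is $C^1$-close to the limiting $1-\operatorname{Re}P$, for which
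$$\operatorname{Re}P(\tau-r)=e^{-\alpha r}(\cos r-\sqrt\alpha\,\bar t\sin r).$$
This expression is less than $1$ for $0<r\le\pi$. For $r\ge\pi$ it is at most $e^{-\alpha\pi}\sqrt{1+4\alpha}<1$. Its derivative at $r=0$ is negative. Thus $sS>0$ until the end of the passage.

On an exit square, the field of the half-space being left has
$$(sS)'=q/K-\alpha(1-qK^{-2})-\sqrt\alpha\,t<0.$$
The field of the half-space being entered has $(sS)'\ge K(1-K^{-2})-\frac34>0$, with its own sign $s$. Both fields therefore cross the square transversally and in the same direction.

*Step 3: the horseshoe.* Let $\Sigma$ be the exit square of $\{S<0\}$, with $t$ rescaled to $J$. A return consists of a passage through $\{S>0\}$, with index $j$, followed by one through $\{S<0\}$, with index $j'$.

The limiting equations for the two passages have a block triangular, invertible Jacobian. Hence the functions $a_{jj'}$ and $b_{jj'}$ of the return converge in $C^1$ to the rescaled $T_j\circ T_{j'}$ and to $0$. The maps $T_j\circ T_{j'}$ have disjoint ranges and derivatives in $(\alpha/16,9\alpha)$. The conditions of definition 5.1.1 thus hold with
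$$m\ge\frac1{16\alpha},\qquad\lambda=\frac\alpha{16}.$$
For small $\alpha$ this gives $\log m/\log(2/\lambda)>d$.

Take $j>j'$. By the formula for $\tau$, the closed chain of the single branch $(j,j')$ spends more than half its period in $\{S>0\}$. That of $(j',j)$ spends less than half. So $1$ and the indicator of $\{S>0\}$ are independent.

*Step 4: smoothing.* Replace $s$ in (5.8) by $2F_4-1$, where $F_4=\sigma(\kappa S)$. We claim that the finitely many Poincaré maps and return times converge in $C^1$ as $\kappa\to\infty$.

Fix a slab around $S=0$ so thin that the orbit segments meet it only near their crossings. Outside the slab, the fields converge in $C^1$. Near a crossing, $S'$ has the same nonzero sign for all $s\in[-1,1]$, because the field is affine in $s$. We may therefore use $S$ as the independent variable there.

The other two coordinates and the time then satisfy an equation that is smooth in these unknowns, in $S$, and in the coefficient $s(S)=2\sigma(\kappa S)-1$. This coefficient is bounded and converges in $L^1$ to $\operatorname{sign}S$. Gronwall's inequality, applied to the equation and to its variational equation, proves the claim.

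The integrals of $F_4$ along closed chains converge to the times spent in $\{S>0\}$. For large $\kappa$, the horseshoe persists and $1,F_4$ are independent.

The smoothed field has the form $Cx+(2F_4-1)c_1$ with $C$ invertible. In the term $Cx$, replace each real coordinate $x_i$ by $(4F_i-2)/\mu$, where $F_i=\sigma(\mu x_i)$. This changes the field arbitrarily little in $C^1$ on compact sets as $\mu\to0$. For small $\mu$, all three conclusions hold. ■

**Proof of theorem 1.1:** Choose $d\in(0,1)$ with $d>1-\delta$, and take the field of lemma 5.2.1. By lemma 5.1.1(b), there are neurons $F_5,\dots,F_N$ such that $1,F_4,\dots,F_N$ are independent. Extend $A_0$ by zero columns, and put $k=N-3$ and $g=(F_4,\dots,F_N)$.

Take $z_0$ from lemma 5.1.2 and the network from lemma 5.1.3. Since $3+k=N$, the map $u\mapsto(x,\zeta)$ is an affine isomorphism. For small $\varepsilon$, the field (5.7) lies in the open neighbourhood of $Z_0$ provided by lemma 5.1.2. Its bounded forward orbits are bounded backward trajectories of the network. Therefore
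$$\dim_H\mathcal A\ge k+2+d>N-\delta.$$

Now keep $\varepsilon$ and the affine coordinates fixed. A small change of $W$ and $\theta$ changes the field little in $C^1$ on $\mathcal O\times\mathcal B$, so lemma 5.1.2 still applies. ■

### 5.3. Proof of theorem 1.2 and propositions 1.1 and 2.1

We use Yomdin's reparametrization theorem (Yomdin, 1987; Gromov, 1987). The form below results from summing its version for dynamical balls, as in Burguet (2020), over a spanning set.

**Theorem 5.3.1:** Let $\psi$ be a $C^\infty$ diffeomorphism of the torus $\mathbb T^n$ with topological entropy $h$, and let $h'>h$. There is $C$ such that, for every integer $T\ge1$, the torus is covered by the images of at most $Ce^{h'T}$ maps $\chi\in C^1([0,1]^n,\mathbb T^n)$ satisfying $\|D(\psi^j\circ\chi)\|\le1$ for $0\le j\le T$.

**Lemma 5.3.1:** Let $\psi_s$ be a $C^\infty$ flow on $\mathbb T^n$ with entropy $h$, and let $g$ be a smooth vector-valued function. The graph of $x\mapsto\int_0^\infty e^{-s}g(\psi_sx)\,ds$ has Hausdorff dimension at most $n+h$.

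*Proof:* Truncating the integral at $T$ changes it by $O(e^{-T})$. Composed with any chart of theorem 5.3.1, the truncated integral is Lipschitz with a constant independent of $T$. So the graph is covered by $O(e^{(h'+n)T})$ balls of radius $O(e^{-T})$. Let $T\to\infty$, and then let $h'\to h$. ■

**Proof of theorem 1.2:** The manifold projects linearly onto $\mathbb R^n$, so $\dim_H\mathcal M\ge n$. For the upper bound, let $n=2$ and consider the reversed latent flow $x'=x-AF(x)$. Its orbits may be unbounded, so we need coordinates at infinity.

Call a region *tame* if, in some smooth coordinates, it is bounded and both $F$ and the vector field extend smoothly to a neighbourhood of its closure. After a cutoff, such a field defines a flow on a torus. Flows on compact surfaces have zero entropy (Young, 1977). By (5.2) and lemma 5.3.1, the part of $\mathcal M$ over the points whose reversed orbits stay in a tame region has dimension at most two.

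The network flow preserves $\mathcal M$ and acts by diffeomorphisms. It is therefore enough to find countably many tame regions such that every reversed orbit eventually stays in one of them.

Let $C_0=\sup|AF|$. By variation of constants, each reversed orbit satisfies $|x(s)-e^s\Omega|\le C_0$ for $s\ge0$, for some vector $\Omega$. If $\Omega=0$, the orbit stays in a disc, which is tame. Call a direction *exceptional* if it is orthogonal to a nonzero row of $B$. There are finitely many such directions.

Suppose $\Omega$ has an exceptional direction, and take it as the first axis of orthonormal coordinates. The orbit eventually stays in the half-strip $x_1\ge1$, $|x_2|\le C_0$. With $(r,y)=(1/x_1,x_2)$,
$$r'=-r+r^2(AF)_1,\qquad y'=y-(AF)_2.$$
Each neuron either depends on $y$ alone or equals $\sigma(\beta_1/r+\beta_2y-\vartheta)$ with $\beta_1\ne0$. In the second case it extends smoothly by a constant to $r\le0$, because the logistic function and its derivatives approach their limits exponentially. So the half-strip is tame.

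The other directions are covered by the interiors of countably many closed cones that contain no exceptional direction. In suitable orthonormal coordinates, the orbit then eventually stays in a sector $x_1\ge1$, $|x_2|\le\rho x_1$ of one of these cones. With $(r,y)=(1/x_1,x_2/x_1)$, the equation for $r$ is unchanged and
$$y'=r\big(y(AF)_1-(AF)_2\big).$$
Each nonconstant neuron equals $\sigma((\beta_1+\beta_2y)/r-\vartheta)$, with $\beta_1+\beta_2y\neq0$ for $|y|\le\rho$. These sectors are therefore tame too.

For $n=1$, the same proof uses an interval and two half-lines with coordinate $1/|x|$, together with the fact that circle flows have zero entropy. ■

**Proof of proposition 1.1:** The case $n\le2$ is theorem 1.2. For $n=N$ we have $\mathcal M=\mathbb R^N$. For $3\le n<N$, matrices of rank exactly $n$ accumulate at the matrix of theorem 1.1, so the supremum is $N$.

It remains to show that it is not attained. The field (5.1) has a global Lipschitz constant $C_1\ge1$. For $0<\gamma<1/C_1$,
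$$|f(x)-f(\tilde x)|\le C\int_0^\infty e^{-s}\min\big(1,e^{C_1s}|x-\tilde x|\big)\,ds\le C'|x-\tilde x|^\gamma.$$
Over a cube of side $r$, the graph $\mathcal M$ is thus covered by $O(r^{-(1-\gamma)(N-n)})$ cubes of side $r$. Hence $\dim_H\mathcal M\le N-\gamma(N-n)<N$. ■

**Proof of proposition 2.1:** A locally $\gamma$-Hölder image of $\mathbb R^3$ has Hausdorff dimension at most $3/\gamma$. Apply theorem 1.1 with $\delta=N-3/\gamma$. The statement about conjugacies follows because the neural manifold of the v-model is the three-dimensional range of $W$. ■

### 5.4. Proof of theorem 3.1

Let
$$X_L(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big)$$
be the Lorenz field. We use the following published results.

**Theorem 5.4.1:** There is a compact trapping region $\mathcal T$ such that, for every field sufficiently $C^\infty$-close to $X_L$ near $\mathcal T$, the points whose backward orbits stay in $\mathcal T$ form a transitive singular-hyperbolic attractor $\Lambda\subset\operatorname{int}\mathcal T$ (Tucker, 2002). This attractor is the support of a physical measure whose basin contains almost every point of $\mathcal T$ (Araújo et al., 2009). It contains a hyperbolic closed orbit with a transverse homoclinic orbit (Arroyo & Pujals, 2007).

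In particular, almost every point of $\mathcal T$ has $\omega$-limit set $\Lambda$.

**Proof of theorem 3.1:** The field $-X_L$ has a horseshoe in $\operatorname{int}\mathcal T$, by the classical homoclinic construction (Shilnikov, 1967). To put it in the form of definition 5.1.1, take a small transverse square at a homoclinic point, with its first axis in the unstable manifold and its second axis in the stable manifold. For large $j$, the orbits that wind $j$ times near the closed orbit and then return form a branch. The inclination lemma gives $a_j,b_j\to0$ in $C^1$.

The function $a_j$ never vanishes, because points of the stable axis do not return. Two branches can therefore be chosen with disjoint ranges. Also $\partial_pa_j\ne0$, since it is the reciprocal of a derivative of the Poincaré map. This gives a $(2,\lambda)$-horseshoe for some $\lambda>0$.

Next we approximate $-X_L$ using five neurons, by difference quotients as in Leshno et al. (1993). Put
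$$F_1=\sigma(1+\mu x_1),\qquad F_i=\sigma(1+\mu x_1+\nu x_i),\qquad F_{i+2}=\sigma(\nu x_i)\qquad(i=2,3).$$
As $\nu\to0$,
$$\frac{F_i-F_1}\nu\to x_i\,\sigma'(1+\mu x_1),\qquad\frac{4F_{i+2}-2}\nu\to x_i.$$
As $\mu\to0$,
$$\frac{F_1-\sigma(1)}{\mu\sigma'(1)}\to x_1,\qquad\frac{x_i\sigma'(1+\mu x_1)-x_i\sigma'(1)}{\mu\sigma''(1)}\to x_1x_i.$$
All these limits hold in $C^\infty$ on compact sets. Choosing $\mu$ first and then $\nu$, we obtain a field $Y=c-A_0(F_1,\dots,F_5)^T$ as close to $-X_L$ as we wish.

This field keeps the horseshoe. The weight vectors of the five neurons span $\mathbb R^3$. The matrix $A_0$ has rank three, because no nontrivial combination of the components of $X_L$ is constant, and this property is open.

Let $k=N-5$. By lemma 5.1.1(b), choose neurons $g_1,\dots,g_k$ with $1,g_1,\dots,g_k$ independent, and extend $A_0$ by zero columns. Apply lemma 5.1.2 with $\mathcal O=\operatorname{int}\mathcal T$ and some $d>0$. Then apply lemma 5.1.3 with $\varepsilon$ small. Up to a constant change of speed, the forward dynamics of $x$ is given by $-Y(x)-\varepsilon x$, to which theorem 5.4.1 applies.

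Let $\widehat\Lambda$ be the part of $\mathcal A$ lying over its attractor $\Lambda$. For almost every initial state with $x\in\operatorname{int}\mathcal T$, the $\omega$-limit set lies in $\mathcal A$ and projects onto $\Lambda$. The projection is injective on $\mathcal A$, so this limit set is $\widehat\Lambda$. This proves the first property.

Now let $(x,\zeta)$ be a point supplied by lemma 5.1.2. Its latent backward orbit stays in $\mathcal T$, so $x\in\Lambda$. Given $x$, the equation for $\zeta$ in (5.7) has at most one solution bounded for $s\ge0$, since differences of solutions grow like $e^{\varepsilon s}$. Hence $(x,\zeta)$ is the image of the point of $\widehat\Lambda$ over $x$.

An affine image of $\widehat\Lambda$ thus has dimension at least $k+2+d>N-3$, which proves the second property. The last $k$ rates take all the values $z_0+\varepsilon\zeta$ with $|\zeta|\le1$ on $\widehat\Lambda$, which proves the third. ■
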